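# Lacunary Thresholds and the Reduction of Variational–Hemivariational Inequalities in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study an elliptic inequality whose convex term $\varphi(u,\cdot)$ depends on the solution $u$, in a real Hilbert space of dimension at least two. We ask when it has, for all loads, the same solutions as a variational–hemivariational inequality whose nonsmooth terms do not depend on the solution. We assume the usual four-point condition on $\varphi$, and that $\varphi(u,\cdot)$ is a function of one coordinate which is affine away from a compact set $S$ of thresholds. We prove that every such $\varphi$ admits a reduction, for all sufficiently strongly monotone operators, if and only if $S$ is lacunary of finite order. For the $k$th stage of the Cantor set, in dimension at least three, the worst-case monotonicity constant has exact order $\sqrt k$. For Coulomb's law with an $L$-Lipschitz friction bound independent of the slip, it is exactly $5L/2$. The same lacunarity condition decides whether the planar divergence equation has a Lipschitz solution for all bounded data layered along $S$.

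**Keywords:** variational–hemivariational inequality; maximal monotone operator; convex subdifferential; Coulomb friction; lacunary set; divergence equation

**MSC:** 47H05; 49J40; 49J52; 35F05; 74M10

## 1. Introduction

Many equilibrium problems with nonsmooth contact laws have a variational–hemivariational inequality as their weak formulation. In the elliptic case these inequalities come in two forms. The first is

$$u\in K,\quad (\tilde Au,v-u)+\psi(v)-\psi(u)+g^0(u;v-u)\ge (f,v-u)\quad\forall\,v\in K. \tag{1}$$

Here $K$ is a nonempty closed convex subset of a real Hilbert space $H$, the operator $\tilde A$ is strongly monotone, $\psi$ is convex, and $g^0$ is the Clarke directional derivative of a locally Lipschitz function $g$. In the second form the nonsmooth functions depend on the unknown:

$$u\in K,\quad (Au,v-u)+\varphi(u,v)-\varphi(u,u)+j^0(u,u;v-u)\ge (f,v-u)\quad\forall\,v\in K. \tag{2}$$

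Sofonea [1] showed that (1) is governed by a maximal monotone operator, even when the smallness condition holds with equality. He then solved (2) by freezing the first arguments of $\varphi$ and $j$ and finding a fixed point. Other approaches can be found in [2–4]. Form (1) is associated with frictionless contact, and form (2) with friction.

This raises a question. *For which friction laws can (2) be rewritten in the form (1), with data independent of $K$ and $f$?*

We take $j=0$ throughout, and we consider laws modelled on

$$\varphi(\eta,v)=\sum_i p_i(\eta)\,|(v,e)-s_i|,$$

where $e$ is a unit vector and the thresholds $s_i$ lie in a compact set $S$. We attach to $\varphi$ a number $\rho(\varphi)$, the critical monotonicity constant of $A$ for a reduction. Let $\rho_H(S)$ be its supremum over all such laws with four-point constant at most one. For $\dim H\ge2$ we prove the following.

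* If $S$ is lacunary of finite order, then $\rho_H(S)$ is bounded independently of $H$. Otherwise, there is a single law with thresholds in $S$ which cannot be reduced for any Lipschitz operator $A$.
* Let $\kappa$ be the depth of the largest Cantor-like configuration in $S$. Then $c\sqrt\kappa\le\rho_H(S)\le C(\kappa+1)$ when $\dim H\ge3$, and the finite stages of the Cantor set attain the order $\sqrt\kappa$. In the plane we obtain the lower bound $c\kappa^{1/3}$.
* For one threshold and an $L$-Lipschitz coefficient independent of $(\eta,e)$, the largest value of $\rho(\varphi)$ is $5L/2$.

For instance, all laws with thresholds in $\{0\}\cup\{2^{-n}\}$ have finite $\rho$, while some law with thresholds in $\{0\}\cup\{1/n\}$ does not.

The question amounts to splitting a monotone operator into a subdifferential and a *single-valued demicontinuous* monotone remainder. The decompositions of Asplund [5] and Borwein and Wiersma [6] seek an irreducible remainder instead. In the plane, our problem leads to the equation $\operatorname{div}v=\omega$. Preiss [7] and McMullen [8] proved that it may have no Lipschitz solution for bounded $\omega$. This fact is dual to Ornstein's non-inequality [9], which was quantified in [10], and it suggests that reduction should sometimes fail. Solvability outside small exceptional sets is studied in [11]. To our knowledge, the sets of parallel interfaces which permit the failure had not been determined. They turn out to be the sets which are not lacunary of finite order, a notion introduced by Sjögren and Sjölin [12] and used by Bateman [13] to characterize bounded directional maximal operators.

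Section 2 contains preliminary material, and Section 3 turns the question into a splitting problem. Section 4 treats one threshold. Sections 5 and 6 give the upper and lower bounds, which are combined in Section 7. Section 8 lists what remains open.

## 2. Preliminaries

From now on $\dim H\ge2$, $e\in H$ is a unit vector and $H_0=e^\perp$. We write $u=(x,y)$ for $u=x+ye$ with $x\in H_0$, and $H_J=H_0\times J$ for $J\subset\mathbb R$. A *hyperplane* always means a set $H_{\{s\}}$. The *gaps* of a compact set $S\subset\mathbb R$ are the components of its complement. The letters $c,C$ denote positive absolute constants. The convex and Clarke subdifferentials are denoted by $\partial^c$ and $\partial$.

We use the assumptions of [1]. The operators $A,\tilde A:H\to H$ are demicontinuous and strongly monotone, with constants $m_A,m_{\tilde A}$. The functions $\psi$ and $\varphi(\eta,\cdot)$ are real-valued, convex and lower semicontinuous, hence continuous. Finally, for all arguments in $H$,

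$$g^0(v_1;v_2-v_1)+g^0(v_2;v_1-v_2)\le\alpha_g\|v_1-v_2\|^2, \tag{3}$$

$$\varphi(\eta_1,v_2)-\varphi(\eta_1,v_1)+\varphi(\eta_2,v_1)-\varphi(\eta_2,v_2)\le\alpha_\varphi\|\eta_1-\eta_2\|\,\|v_1-v_2\|. \tag{4}$$

The smallness conditions of [1] are $m_{\tilde A}\ge\alpha_g$ and $m_A\ge\alpha_\varphi$. Put

$$D_\varphi(u)=\partial^c\varphi(u,\cdot)(u).$$

By (4), the operator $D_\varphi+\alpha_\varphi\mathrm{Id}$ is monotone. The next statement follows from [1, Proposition 7] and the convex sum rule.

**Proposition 1.** *Let $N_K$ be the normal cone of $K$. Then (1) is equivalent to $f\in(\tilde A+\partial^c\psi+\partial g+N_K)(u)$, and (2) with $j=0$ is equivalent to $f\in(A+D_\varphi+N_K)(u)$.*

We also need the extension theorem of Wells [14]; see also [15,16].

**Theorem 1.** *Let $E\subset H$, $h:E\to\mathbb R$, $G:E\to H$ and $M>0$ satisfy*

$$h(v)\le h(u)+\tfrac12(Gu+Gv,v-u)+\tfrac M4\|u-v\|^2-\tfrac1{4M}\|Gu-Gv\|^2\quad\forall\,u,v\in E.$$

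*Then there is $\Psi:H\to\mathbb R$ with $M$-Lipschitz gradient such that $\Psi=h$ and $\nabla\Psi=G$ on $E$.*

Taking for $E$ a hyperplane and $h=0$ gives the case we use.

**Corollary 1.** *If $p:H_0\to\mathbb R$ is $M$-Lipschitz and $s\in\mathbb R$, there is $\Psi$ with $M$-Lipschitz gradient such that $\Psi(x,s)=0$ and $\nabla\Psi(x,s)=p(x)e$ for all $x$.*

We turn to subsets of the line. The first definition is that of [12], written with nested sets. The second is a variant of the splitting number of [13].

**Definition 1.** *Let $0<\gamma\le1$ and $s<t$. A $\gamma$-chain of length $n$ in $[s,t]$ is a sequence of compact sets $\{s,t\}=E_0\subset E_1\subset\dots\subset E_n\subset[s,t]$ such that*

$$|r-r'|\ge\gamma\operatorname{dist}(r,E_{i-1})\quad\text{for all distinct } r,r'\in E_i,\quad 1\le i\le n.$$

*A compact set is lacunary of finite order if it is contained in the last set of some chain.*

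The points of $E_i\setminus E_{i-1}$ are isolated in $E_i$, so every $E_i$ is countable.

**Definition 2.** *A $0$-cluster is a one-point set. A $(k+1)$-cluster is a union $I=I^-\cup I^+$ of two $k$-clusters, called its halves, such that*

$$\min I^+-\max I^-\ge\tfrac13\operatorname{diam}I>0.$$

*The depth $\kappa(S)$ is the supremum of those $k$ for which $S$ contains a $k$-cluster.*

A $k$-cluster has $2^k$ points. In particular, the $k$th stage of the Cantor set,

$$C_k=\Big\{\sum_{i=1}^k\epsilon_i3^{-i}:\epsilon_i\in\{0,2\}\Big\},$$

has depth $k$.

**Proposition 2.** *A compact set $S$ of depth $k<\infty$ lies in the last set of a $\frac14$-chain of length $2k+1$.*

**Proof.** Start with the endpoints of an interval containing $S$. Suppose that, for the closure $J$ of each bounded gap of the current set, $S\cap J$ contains no $(i+1)$-cluster, where $i\ge1$. We lower $i$ by one in two steps.

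Consider a $J$ for which $S\cap J$ contains $i$-clusters, and let $\delta$ be the infimum of their diameters. Choose a minimizing sequence whose least elements converge to some $z\in J$. In the first step add $z$. In the second add the points $z+(3/4)^l(z'-z)$, where $l\ge1$ and $z'$ is either endpoint of $J$. Doing this in all such gaps extends the $\frac14$-chain by two sets.

The closure of a new gap has the form $\{y:r\le\pm(y-z)\le4r/3\}$. If it contained an $i$-cluster of $S$, then $\delta\le r/3$. Hence another $i$-cluster of $S\cap J$ would lie within $2r/5$ of $z$. Since $\frac35\ge\frac13(\frac43+\frac25)$, their union would be an $(i+1)$-cluster, which is excluded.

After $2k$ steps each gap contains at most one point of $S$. The last step adds these points. □

## 3. A Splitting Problem

**Definition 3.** *The number $\rho(\varphi)\in[0,\infty]$ is the infimum of those $m\ge0$ for which*

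$$m\,\mathrm{Id}+D_\varphi=B+\partial^c\chi \tag{5}$$

*with $B:H\to H$ demicontinuous and monotone, and $\chi:H\to\mathbb R$ convex and continuous.*

Clearly $\rho(t\varphi)=t\rho(\varphi)$ for $t>0$.

**Proposition 3.** (a) *If $m_A>\rho(\varphi)$, there are $\tilde A$ and $\psi$ such that (2) and (1), with $g=0$, have the same solutions for every $K$ and $f$.*

(b) *Let $A$ be $L_A$-Lipschitz. If, for $K=H$ and every $f$, inequality (2) has the same solutions as (1) with some fixed $\tilde A,\psi,g$, then*

$$\rho(\varphi)\le L_A+(\alpha_g-m_{\tilde A})_+.$$

**Proof.** (a) Choose (5) with $m<m_A$. Put $\tilde A=A-m\,\mathrm{Id}+B$ and $\psi=\chi$, and apply Proposition 1.

(b) Proposition 1 gives $A+D_\varphi=\tilde A+\partial^c\psi+\partial g$. By (3), the function $\tilde g=g+\frac{\alpha_g}2\|\cdot\|^2$ has a monotone Clarke subdifferential, so it is convex [17, Proposition 2.2.9]. Let $\mu=(\alpha_g-m_{\tilde A})_+$. Then (5) holds with $m=L_A+\mu$, $\chi=\psi+\tilde g$ and

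$$B=(L_A\mathrm{Id}-A)+\big(\tilde A+(\mu-\alpha_g)\mathrm{Id}\big).\qquad\square$$

Thus, for $A=m\,\mathrm{Id}$, the number $\rho(\varphi)$ is the exact threshold for reduction to an inequality (1) satisfying its smallness condition. If $\rho(\varphi)=\infty$, no Lipschitz $A$ allows a reduction, with or without that condition.

**Definition 4.** *Let $S\subset\mathbb R$ be nonempty and compact. A function $\varphi$ as in Section 2 is $S$-layered if $\varphi(\eta,v)$ depends on $v$ only through $y=(v,e)$ and is affine in $y$ on every gap of $S$. We set*

$$\rho_H(S)=\sup\{\rho(\varphi):\varphi\text{ is $S$-layered and satisfies (4) with }\alpha_\varphi=1\}.$$

The dependence on $\eta$ is restricted only by (4). Let $\varphi'_\pm(\eta,y)$ be the one-sided derivatives in $y$. For $u=(x,y)$ we have

$$D_\varphi(u)=[\varphi'_-(u,y),\varphi'_+(u,y)]\,e,\qquad|\varphi'_\pm(\eta_1,y)-\varphi'_\pm(\eta_2,y)|\le\alpha_\varphi\|\eta_1-\eta_2\|. \tag{6}$$

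Hence $q_\varphi(u)=\varphi'_+(u,y)$ is bounded on bounded sets, and it is $\alpha_\varphi$-Lipschitz on $H_\Gamma$ for every gap $\Gamma$ of $S$.

**Definition 5.** *A corrector of size $\Lambda$ for $q:H\to\mathbb R$ is a pair $(a,B)$, with $a:H\to\mathbb R$ continuous and $B:H\to H$ $\Lambda$-Lipschitz, such that $a$ is differentiable and*

$$\nabla a=B-qe$$

*outside countably many hyperplanes. It is supported in an interval $J$ if $a$ and $B$ vanish outside $H_J$. A corrector on $H_J$ is defined in the same way, with domain $H_J$.*

The next two propositions relate correctors to (5).

**Proposition 4.** *If $\varphi$ is $S$-layered and $q_\varphi$ has a corrector of size $\Lambda$, then (5) holds with $m=2\Lambda+\alpha_\varphi$ and a Lipschitz remainder.*

**Proof.** Let $(a,B)$ be the corrector, and put

$$G=(\Lambda+\alpha_\varphi)\mathrm{Id}-B+D_\varphi,\qquad\chi=\tfrac12(\Lambda+\alpha_\varphi)\|\cdot\|^2-a.$$

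Then $G$ is monotone, and $\nabla\chi\in G$ outside countably many hyperplanes.

Let $\zeta\in G(u)$ and $(v-u,e)\ne0$. The continuous function $t\mapsto\chi(u+t(v-u))$ has derivative at least $(\zeta,v-u)$ for all but countably many $t\in(0,1)$. Hence $\chi(v)-\chi(u)\ge(\zeta,v-u)$. By continuity this holds for every $v$. So $\chi$ is convex and $G\subset\partial^c\chi$.

Conversely, let $\zeta\in\partial^c\chi(u)$, $w\in H$ and $\zeta_t\in G(u+tw)$ for $t>0$. Then $(\zeta,w)\le(\zeta_t,w)$. By (6) and the semicontinuity of the one-sided derivatives of a convex function, $\operatorname{dist}(\zeta_t,G(u))\to0$ as $t\downarrow0$. Since $G(u)$ is a compact segment and $w$ is arbitrary, $\zeta\in G(u)$.

Therefore $(2\Lambda+\alpha_\varphi)\mathrm{Id}+D_\varphi=(B+\Lambda\,\mathrm{Id})+\partial^c\chi$. □

**Proposition 5.** *Assume (5). Let $P$ be the orthogonal projection onto a finite-dimensional subspace $H_1\ni e$, and let $J$ be a closed interval. Suppose that finitely many hyperplanes cut $H_1\cap H_J$ into open slabs, on each of which $D_\varphi=\{qe\}$ with $q$ $1$-Lipschitz. Then, in these slabs, the restriction of $\chi$ satisfies*

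$$0\le D^2\chi\le m\,\mathrm{Id}+\operatorname{sym}(e\otimes\nabla q). \tag{7}$$

*Moreover, $(\frac m2\|\cdot\|^2-\chi,\,PB)$ is a corrector of size $m+2$ for $q$ on $H_1\cap H_J$.*

**Proof.** In each slab $\partial^c\chi$ is single-valued. So the restriction of $\chi$ is differentiable, and $\nabla\chi+PB=m\,\mathrm{Id}+qe$. Differentiate in the sense of distributions and take symmetric parts. Both $D^2\chi$ and $\operatorname{sym}D(PB)$ are nonnegative, which gives (7).

It follows that $D(PB)=m\,\mathrm{Id}-D^2\chi+e\otimes\nabla q$ has norm at most $m+2$ in each slab. Since $PB$ is continuous on $H_1$, it is $(m+2)$-Lipschitz on $H_1\cap H_J$. □

## 4. An Inequality with One Threshold

We begin with Coulomb's law, for which the constant can be computed.

**Theorem 2.** *Let $p:H_0\to[0,\infty)$ be $L$-Lipschitz, and let $\varphi(\eta,v)=p(\eta_0)|(v,e)|$, where $\eta_0$ is the projection of $\eta$ onto $H_0$. Then $\rho(\varphi)\le5L/2$, and equality holds for some $p$.*

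**Proof.** *Step (i): the upper bound.* Take $\Psi$ from Corollary 1 with $s=0$, and define

$$\chi(u)=\operatorname{sgn}(y)\Psi(u)+\tfrac L2\|u\|^2,\qquad Bu=\tfrac{3L}2u+\operatorname{sgn}(y)\big(p(x)e-\nabla\Psi(u)\big).$$

The operator $B$ is continuous across $y=0$, hence Lipschitz. It is monotone on each half-space, because $\nabla\Psi$ is $L$-Lipschitz and

$$|p(x_1)-p(x_2)|\,|y_1-y_2|\le\tfrac L2\|u_1-u_2\|^2.$$

So $B$ is monotone on $H$.

The function $\chi$ is convex on each closed half-space. At $u=(x,0)$ its derivative in the direction $w$ is $L(u,w)+p(x)|(w,e)|$. Since $p\ge0$, it follows that $\chi$ is convex and $\partial^c\chi(u)=Lu+[-p(x),p(x)]e$ at these points. Thus (5) holds with $m=5L/2$.

*Step (ii): equality.* Let $L=1$, and let $p$ depend on one coordinate $x\in\mathbb R$. Choose an open dense set $U\subset(0,\infty)$ of measure at most one. Put $p=1$ on $(-\infty,0]$, $p'=-1$ on $U$, and $p'=1$ almost everywhere on $(0,\infty)\setminus U$. Then $p\ge0$ and $p(x)\ge x-1$.

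Assume (5), and work in the $(x,y)$-plane. With $\epsilon=\operatorname{sgn}y$, test the upper bound in (7) with $(1,\epsilon)$ and the lower bound with $(1,-\epsilon)$. Subtracting gives

$$4\epsilon\chi_{xy}\le2m+p'(x)\quad\text{a.e.}$$

By Proposition 5, $\chi_x$ is Lipschitz on the whole plane. So $\Theta(x)=\chi(x,1)+\chi(x,-1)-2\chi(x,0)$ is of class $C^1$, and

$$\Theta'(x)=\int_{-1}^1\epsilon\chi_{xy}\,dy\le m+\tfrac12p'(x)\quad\text{a.e.}$$

Since $U$ is open and dense, $\Theta'\le m-\frac12$ on all of $(0,\infty)$. On the other hand, $\partial^c\chi(x,0)$ is a segment of length $2p(x)$ parallel to $e$, so $\Theta(x)\ge2p(x)\ge2x-2$. Letting $x\to\infty$ yields $m\ge5/2$. □

**Example 1.** Let $X$ be a Hilbert space, $\Sigma$ a finite measure space, and $R=(R_\nu,R_\tau):X\to L^2(\Sigma;\mathbb R^2)$ a bounded linear operator. For an $L$-Lipschitz $p\ge0$, the functional

$$\Phi(\eta,v)=\int_\Sigma p(R_\nu\eta)\,|R_\tau v|$$

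describes planar Coulomb friction with normal compliance. Apply Step (i) pointwise, and use the rules for subdifferentials of continuous convex integral functionals. We obtain

$$\tfrac{5L}2R^*R+D_\Phi=R^*BR+\partial^c\!\int_\Sigma\chi(R\,\cdot).$$

Since $\|R\|^2\mathrm{Id}-R^*R$ is monotone, $\rho(\Phi)\le\frac52L\|R\|^2$. Here one may take for $\Psi$ d'Alembert's solution $\Psi(x,y)=\frac12\int_{x-y}^{x+y}p$.

## 5. Inequalities with Lacunary Thresholds

We build correctors from pieces with bounded overlap.

**Proposition 6.** *Let $E$ have at most three points, and let $q$ be $M$-Lipschitz on $H_\Gamma$ for each gap $\Gamma$ of $E$.*

(a) *The function $q$ has a corrector of size $7M$.*

(b) *Suppose also that $E\subset J=[s,t]$, that $q=0$ outside $H_J$, and that $|\int_Jq(x,y)\,dy|\le M|J|^2$ for all $x$. Then $q$ has a corrector of size $CM$ supported in $J$.*

**Proof.** (a) The jump of $q$ across $y=r$, for $r\in E$, is a $2M$-Lipschitz function of $x$. Let $\Psi_r$ be the function which Corollary 1 associates with it. Put

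$$a_0=-\sum_{r\in E}\mathbf 1_{\{y>r\}}\Psi_r,\qquad B_0=\nabla a_0+qe.$$

The jumps cancel, so $B_0$ extends to a $7M$-Lipschitz operator.

(b) Now $a_0$ and $B_0$ vanish for $y\le s$. For $y\ge t$ they equal $\tilde a=-\sum_r\Psi_r$ and $\nabla\tilde a$. On $y=t$ we therefore have

$$\|\nabla\tilde a\|\le CM|J|,\qquad|\tilde a|=\Big|\int_J\big((B_0,e)-q\big)\,dy\Big|\le CM|J|^2.$$

These bounds extend to $H_J$, because $\nabla\tilde a$ is $6M$-Lipschitz. Choose a smooth $\zeta(y)$, equal to $0$ for $y\le s$ and to $1$ for $y\ge t$, with $|\zeta^{(i)}|\le C|J|^{-i}$ for $i\le2$. Then $(a_0-\zeta\tilde a,\ B_0-\nabla(\zeta\tilde a))$ is the required corrector. □

**Proposition 7.** *Let $E_0\subset\dots\subset E_n$ be a $\gamma$-chain in $J=[s,t]$. Let $q$ be bounded on bounded sets and $M$-Lipschitz on $H_\Gamma$ for each gap $\Gamma$ of $E_n$. Then $q$ has a corrector of size $CM(n+1)/\gamma$. If $q=0$ outside $H_J$ and $\int_Jq(x,y)\,dy=0$ for all $x$, the corrector can be chosen supported in $J$.*

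**Proof.** *Step (i): gluing.* Consider nonoverlapping intervals $J_l\subset J$ with endpoints in $E_n$. Let $(a_l,B_l)$ be correctors of size $\Lambda$, supported in $J_l$, for functions which are uniformly bounded on bounded sets. Then $\sum B_l$ is $\Lambda$-Lipschitz, since $B_l$ vanishes on the boundary of $H_{J_l}$.

Integration in $y$ gives $|a_l|=O(|J_l|)$ uniformly on bounded sets, so $\sum a_l$ is continuous. The sums are locally finite outside $H_{E_n}$. Hence they form a corrector of size $\Lambda$ for the sum of the functions.

*Step (ii): decomposition.* For $y\in J\setminus E_i$, let $q_i(x,y)$ be the mean of $q(x,\cdot)$ over the gap of $E_i$ containing $y$. Outside $H_J$ put $q_i=q$. Then

$$q=q_0+\sum_{i=1}^n(q_i-q_{i-1})+(q-q_n).$$

Proposition 6(a) applies to $q_0$, which vanishes under the additional assumptions of the statement. On a bounded gap $\Gamma$ of $E_n$, the function $q-q_n$ is $2M$-Lipschitz and has integral zero in $y$. Proposition 6(b) and Step (i) give it a corrector of size $CM$ supported in $J$.

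*Step (iii): the differences.* The primitive $F(x,y)=\int_s^y(q_i-q_{i-1})(x,r)\,dr$ vanishes for $y\in E_{i-1}$, and it is affine in $y$ on the gaps of $E_i$. For $r\in E_i\setminus E_{i-1}$, let $r_-<r<r_+$ be its neighbours in $E_i$. Let $T_r$ be the hat function supported in $[r_-,r_+]$ with $T_r(r)=1$. Then

$$q_i-q_{i-1}=\sum_rT_r'(y)F(x,r).$$

The chain condition gives

$$\operatorname{Lip}F(\cdot,r)\le2M\operatorname{dist}(r,E_{i-1})\le\frac{2M}\gamma|r-r_\pm|.$$

The same argument, with the local bound for $q$ in place of $M$, bounds the summands uniformly on bounded sets. Each summand has integral zero in $y$, so it has a corrector of size $CM/\gamma$ supported in $[r_-,r_+]$.

Taking alternate points $r$ in each gap of $E_{i-1}$ splits these intervals into two nonoverlapping families. We apply Step (i) to both families and sum over $i$. □

**Theorem 3.** (a) *If $S$ lies in the last set of a $\gamma$-chain of length $n$, then $\rho_H(S)\le C(n+1)/\gamma$. In particular, $\rho_H(S)\le C(\kappa(S)+1)$.*

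(b) *For $k\ge1$ we have $\rho_H(C_k)\le C\sqrt k$.*

**Proof.** Part (a) follows from Propositions 7, 4 and 2.

For (b), let $\alpha_\varphi=1$, $q=q_\varphi$ and $Q(x,y)=\int_0^yq(x,r)\,dr$. Let $I=[s_I,s_I+d_I]$ run over the intervals of generations $1,\dots,k$ in the construction of the Cantor set, and let $\hat I$ be the parent of $I$. Put

$$F_I=Q(\cdot,s_I)-Q(\cdot,s_{\hat I}),\qquad\text{so that }\operatorname{Lip}F_I\le2d_I.$$

Let $T_I(y)$ equal $1$ when $\operatorname{dist}(y,I)\le d_I/3$ and $0$ when $\operatorname{dist}(y,I)\ge d_I$, and let it be affine on the two remaining *ramps*. Each point lies in the interior of at most two ramps, and $\sum_IT_I\le2k$. Define

$$\hat q=\sum_IT_I'(y)F_I(x).$$

This is a step function of $y$ which is $6$-Lipschitz in $x$.

*Step (i): a corrector for $q-\hat q$.* By telescoping, $\sum_IT_IF_I=Q$ for $y\in C_k$. So $q-\hat q$ has integral zero over every bounded gap of $C_k$.

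Such a gap consists of an interval of generation $k$ followed by a removed interval $\Gamma$. Within it, the jumps of $\hat q$ lie in $\bar\Gamma$, at distances $3^{-l}$ from the ends of $\Gamma$. They therefore lie in a $\frac23$-chain of length two: first add the left end of $\Gamma$, then the remaining points.

The part of $q-\hat q$ outside $[0,\max C_k]$ jumps only at $0$, $\max C_k$ and the points $1+3^{-l}$. These lie in a $\frac23$-chain of length two in $[0,2]$. Proposition 7 and gluing now give $q-\hat q$ a corrector of size $C$.

*Step (ii): a corrector for $\hat q$.* Let $\ell\ge1$. Apply Corollary 1 to $F_I$ with $s=0$, and put $\tilde F_I=\Psi(\cdot,\ell d_I)/(\ell d_I)$. Then

$$|F_I-\tilde F_I|\le\ell d_I^2,\qquad\|\nabla\tilde F_I\|\le2d_I,\qquad\operatorname{Lip}\nabla\tilde F_I\le2/\ell.$$

On each ramp, $T_I'(F_I-\tilde F_I)$ satisfies the assumptions of Proposition 6(b) with $M=C\ell$. By bounded overlap, the sum of these functions has a corrector of size $C\ell$.

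The remaining sum $\sum_IT_I'\tilde F_I$ has the corrector

$$\Big(-\sum_IT_I\tilde F_I,\ -\sum_IT_I\nabla\tilde F_I\Big).$$

Its second component is $4k/\ell$-Lipschitz in $x$ and $6$-Lipschitz in $y$. We take $\ell=\sqrt k$ and apply Proposition 4. □

## 6. Inequalities with Clustered Thresholds

We now show that a deep cluster forces large correctors, whatever the ratios between its scales. The test weights are products in the spirit of the Riesz products of [10]. In dimension three their oscillations are transported by a velocity field, a device borrowed from convex integration for the Euler equations [18].

Set $\beta_1=\frac13$ and $\beta_2=\frac12$.

**Proposition 8.** *Let $H=\mathbb R^n\times\mathbb R$ with $n\in\{1,2\}$. Let $E$ be a $k$-cluster with convex hull $J$, where $k$ exceeds an absolute constant. There is a function $q$ with the following properties:*

* *$q$ is $1$-Lipschitz in $x$ and independent of $y$ on each gap of $E$;*
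* *$q=0$ outside $H_J$, and $|q|\le\sqrt k\,|J|$;*
* *every corrector for $q$ on $H_J$ has size $\Lambda\ge ck^{\beta_n}$.*

**Proof.** We use small absolute constants $\mu\le1$ and $\varepsilon\le\frac13$, chosen in this order.

*Step (i): thinning.* The halves of $E$, their halves, and so on, form a binary tree. Each half has at most $\frac23$ of the diameter of its parent. Fix an integer $p$ with $3(2/3)^p\le\varepsilon$. Replace each half of $E$ by one of its descendants $p-1$ generations further down, and repeat inside the two chosen clusters. On reaching order less than $p$, keep a single point.

This produces a $\lfloor k/p\rfloor$-cluster in which every node $I$ that is not a leaf satisfies

$$d_{I^\pm}\le\varepsilon d_I,\qquad\text{where } d_I=\operatorname{diam}I. \tag{8}$$

Since $p$ is absolute, we may assume that $E$ itself satisfies (8). We write $\langle\cdot\rangle_i$ for the mean over the $2^i$ nodes of generation $i$. On the gap between $I^-$ and $I^+$ we shall put $q(x,y)=q_I(x)$, with $q_I$ $1$-Lipschitz. Elsewhere $q=0$.

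*Step (ii): an identity.* Write $x=\xi$ if $n=1$ and $x=(\xi,\tau)$ if $n=2$. Primes denote $\partial_\xi$. Gradients, divergences and integrals are taken in $x$.

Let $(a,B)$ be a corrector of size $\Lambda$ and put $b=(B,e)$. By continuity, $\nabla_xa$ is the horizontal part of $B$ for every $y\in J$. Let $a_I,b_I$ be the means of $a(\cdot,y),b(\cdot,y)$ over the points $y\in I$. Then

$$|a_I''|\le\Lambda,\qquad|\nabla b_I|\le\Lambda,\qquad|b_{I^+}-b_{I^-}|\le\Lambda d_I.$$

Average the equality $a(\cdot,t)-a(\cdot,s)=\int_s^t(b-q)\,dy$ over $s\in I^-$ and $t\in I^+$. This gives

$$a_{I^+}-a_{I^-}=\delta_Ib_I-Q_I+R_I,\qquad|R_I|\le\Lambda d_I^2, \tag{9}$$

where $\delta_I\le d_I$ is the mean of $t-s$ and $Q_I$ is the mean of $\int_s^tq\,dy$. If $g_I\ge d_I/3$ is the length of the gap between the halves, then (8) yields

$$\operatorname{Lip}(Q_I-g_Iq_I)\le2\varepsilon d_I. \tag{10}$$

We shall define smooth weights $\Pi_I>0$, vector fields $V_I$ and functions $\theta_I$, all independent of the corrector, with $\int\Pi_E=1$. Let $e_1$ be the unit vector of the $\xi$-axis. Dropping the index $I$, the recursion is

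$$\Pi^\pm=(1\pm\theta)\Pi,\qquad V^\pm=(1\pm\theta)V+Ze_1,\qquad Z=\tfrac\delta2(\Pi\theta)'. \tag{11}$$

In particular $\langle\int\Pi\rangle_i=1$ for all $i$. The weights, the fields and the derivatives used below decay exponentially, which justifies the integrations by parts. Put

$$\mathcal E_I=\int\big(\Pi_Ia_I''+V_I\cdot\nabla b_I\big).$$

Since $a_I$ and $b_I$ are the means of their values at the two halves,

$$\tfrac12(\mathcal E^++\mathcal E^-)-\mathcal E=\tfrac12\!\int(\Pi\theta)''(a^+-a^-)-\tfrac12\!\int\operatorname{div}(\theta V)(b^+-b^-)+\int Zb_I'.$$

Insert (9). The terms containing $b_I$ cancel by the choice of $Z$, and we obtain

$$\tfrac12(\mathcal E^++\mathcal E^-)-\mathcal E=\tfrac12\!\int(\Pi\theta)'Q'+\tfrac12\!\int(\Pi\theta)''R-\tfrac12\!\int\operatorname{div}(\theta V)(b^+-b^-). \tag{12}$$

*Step (iii): the construction for $n=2$.* Put $\ell=\sqrt k$, $\lambda=1/(\ell d_I)$ and $\tilde\nabla=(\partial_\xi,\ell^{-1}\partial_\tau)$. The fields have the form $V=\Pi\,(w,1)$. With $L=\Pi'/\Pi$, the recursion (11) reads

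$$L^\pm=L\pm\frac{\theta'}{1\pm\theta},\qquad w^\pm=w+h^\pm,\qquad h^\pm=\frac Z{\Pi^\pm}=\frac\delta2\,\frac{\theta'+\theta L}{1\pm\theta}. \tag{13}$$

At each node of generation $i<k$ we maintain $|w|\le i/\ell\le\ell$ and

$$|L|\le\mu\lambda,\qquad|\tilde\nabla L|\le\mu\lambda^2,\qquad|\tilde\nabla w|\le\frac{\mu\lambda}\ell,\qquad|\operatorname{div}V|\le\frac{\mu\lambda}\ell\,\Pi. \tag{14}$$

At the root take $w=0$ and $\Pi$ proportional to $\operatorname{sech}(\xi/r)\operatorname{sech}(\tau/r)$, with $r$ large enough for (14).

Fix a nonzero $\vartheta\in C_c^\infty(-1,1)$ with $|\vartheta|,|\vartheta'|\le\frac12$. At a node satisfying (14), put $T=\ell/\lambda$ and $\tau_l=\tau_0+2lT$, where $\tau_0$ is chosen in Step (iv). For $l,\nu\in\mathbb Z$ let $X_{l\nu}$ solve

$$\frac{dX_{l\nu}}{d\tau}=w(X_{l\nu},\tau),\qquad X_{l\nu}(\tau_l)=\frac{6\nu}\lambda.$$

Since $|w'|T\le1$, consecutive curves stay at distances between $2/\lambda$ and $17/\lambda$ for $|\tau-\tau_l|\le T$. Define

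$$\theta(\xi,\tau)=\sum_{l,\nu}\vartheta\Big(\frac{\tau-\tau_l}T\Big)\,\vartheta\big(\lambda(\xi-X_{l\nu}(\tau))\big).$$

The summands have disjoint supports. On each support, $|w(\xi,\tau)-w(X_{l\nu},\tau)|\le1/\ell$. Therefore

$$|\theta|\le\tfrac14,\quad|\theta'|\le\tfrac\lambda4,\quad|\tilde\nabla\theta|\le C\lambda,\quad|\tilde\nabla\theta'|\le C\lambda^2,\quad|\theta_\tau+w\theta'|\le\frac{C\lambda}\ell. \tag{15}$$

Since $\operatorname{div}(\theta V)=\theta\operatorname{div}V+\Pi(\theta_\tau+w\theta')$, estimates (14) and (15) give

$$|(\Pi\theta)''|\le C\lambda^2\Pi,\qquad|\operatorname{div}(\theta V)|\le\frac{C\lambda}\ell\,\Pi. \tag{16}$$

From (13) we get $|h^\pm|\le1/\ell$. Also $\operatorname{div}V^\pm=\operatorname{div}V\pm\operatorname{div}(\theta V)+Z'$. Hence (13)–(16) show that the halves satisfy the four bounds in (14), with the parent's $\lambda$ and with $\mu$ replaced by a constant $C$ independent of $\mu$ and $\varepsilon$. If the halves are not leaves, then $\lambda\le\varepsilon\lambda_{I^\pm}$ by (8). So the induction closes when $C\varepsilon\le\mu$.

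Let $N=\sqrt{1+w^2}$, so that $|V|=\Pi N$. Taylor's formula and $\Pi^\pm h^\pm=Z$ give

$$\tfrac12(|V^+|+|V^-|)\le|V|+\frac wN\,Z+\frac\Pi{2\ell^2}.$$

Integration by parts and (14) give

$$\Big|\int\frac wN\,Z\Big|\le\frac\delta2\int|w'|\,|\theta|\,\Pi\le\frac1{2\ell^2}\int\Pi.$$

Summing over generations, and then using the Cauchy–Schwarz inequality, we find

$$\Big\langle\int|V|\Big\rangle_i\le1+\frac i{\ell^2}\le2,\qquad\Big\langle\int\frac\Pi N\Big\rangle_i\ge\frac12. \tag{17}$$

*Step (iv): the conclusion for $n=2$.* Put

$$q_I=\frac{c_0\,\theta}{\lambda N}.$$

By (14) and (15), $|\nabla\theta|\le C\lambda N$ and $|\nabla w|\le\lambda$. So $q_I$ is $1$-Lipschitz for a suitable absolute $c_0\le1$, and $|q_I|\le\ell d_I$.

We have $|(\log(\Pi/N))'|\le2\lambda$. Thus $\Pi/N$ varies by a bounded factor between consecutive curves. For $|\tau-\tau_l|\le T$ it follows that

$$\int\frac\Pi N(\theta')^2\,d\xi\ge c\lambda^2\,\vartheta\Big(\frac{\tau-\tau_l}T\Big)^2\int\frac\Pi N\,d\xi.$$

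Integrate in $\tau$ and average the right-hand side over $\tau_0\in[0,2T]$. This shows that $\tau_0$ can be chosen so that

$$\int\frac\Pi N(\theta')^2\ge c_1\lambda^2\int\frac\Pi N,$$

with $c_1\le1$ independent of $\mu$ and $\varepsilon$. Moreover,

$$(\Pi\theta)'q_I'=\frac{c_0\Pi}{\lambda N}(\theta'+\theta L)\Big(\theta'-\theta\frac{N'}N\Big)\ge\frac{c_0\Pi}{\lambda N}\big((\theta')^2-\mu\lambda^2\big).$$

Take $\mu=c_1/2$. By (10) and $\lambda d_I=1/\ell$, the first term on the right of (12) is at least

$$\frac c\ell\int\frac\Pi N-\frac\varepsilon\ell\int\Pi.$$

By (16), the other two terms are at most $C\Lambda\ell^{-2}\int\Pi$ in absolute value. For $\varepsilon$ small enough, (17) therefore gives

$$\langle\mathcal E\rangle_{i+1}-\langle\mathcal E\rangle_i\ge\frac c\ell-\frac{C\Lambda}{\ell^2}.$$

On the other hand, $|\langle\mathcal E\rangle_i|\le3\Lambda$ by (17). Summing over $i<k=\ell^2$ yields $\Lambda\ge c\sqrt k$.

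*Step (v): the case $n=1$.* There is no second variable along which to transport $\theta$, so we reduce its amplitude and damp $V$. Put $\ell=k^{1/3}\ge2$, $\lambda=1/(\ell d_I)$ and

$$\theta=\ell^{-1}\cos\lambda\xi,\qquad q_I=\lambda^{-1}\cos\lambda\xi,\qquad V^\pm=(1-\ell^{-2})(1\pm\theta)V+Z.$$

The definitions of $\Pi^\pm$, $Z$, $L$ and $h^\pm$ are unchanged. Start with $V=0$ and $\Pi$ proportional to $\operatorname{sech}(\xi/r)$, with $r$ large.

Writing $V=\Pi w$, we have $w^\pm=(1-\ell^{-2})w+h^\pm$. The inductive bounds are now

$$|L|\le\mu\lambda,\qquad|L'|\le\mu\lambda^2,\qquad|w'|\le\mu\lambda\ell^{-2}.$$

They imply $|h^\pm|\le C\ell^{-2}$ and $|(h^\pm)'|\le C\lambda\ell^{-2}$, so they propagate by (8) as before. Integration by parts gives $|\int wZ|\le C\ell^{-4}\int\Pi$. Hence

$$\tfrac12\sum_\pm\int\Pi^\pm(w^\pm)^2\le(1-\ell^{-2})\int\Pi w^2+C\ell^{-4}\int\Pi.$$

It follows that $\langle\int\Pi w^2\rangle_i\le C\ell^{-2}$, and so $\langle\int|V|\rangle_i\le C/\ell$.

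The damping adds to (12) a term bounded by $\Lambda\ell^{-2}\int|V|$. Also

$$|(\Pi\theta)''|\le C\lambda^2\ell^{-1}\Pi,\qquad|(\theta V)'|\le C\lambda\ell^{-1}|V|+C\lambda\ell^{-3}\Pi.$$

Thus all the error terms have mean at most $C\Lambda\ell^{-3}$ in absolute value.

For the main term we have $|(\Pi\theta)'|\le2\lambda\ell^{-1}\Pi$ and

$$(\Pi\theta)'q_I'\ge\lambda\ell^{-1}\Pi\,(\sin^2\lambda\xi-\mu).$$

Since $\Pi$ varies by a bounded factor on each period, $\int\Pi\sin^2\lambda\xi\ge c\int\Pi$. Choosing $\mu$ and then $\varepsilon$ small, and using (10), we get

$$\langle\mathcal E\rangle_{i+1}-\langle\mathcal E\rangle_i\ge c\ell^{-2}-C\Lambda\ell^{-3}.$$

As $|\langle\mathcal E\rangle_i|\le C\Lambda$, summation over $i<k=\ell^3$ gives $\Lambda\ge ck^{1/3}$. □

**Theorem 4.** *Let $S$ be nonempty and compact.*

(a) *We have $\rho_H(S)\ge c\,\kappa(S)^{1/3}$ if $\dim H=2$, and $\rho_H(S)\ge c\,\kappa(S)^{1/2}$ if $\dim H\ge3$.*

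(b) *If $\kappa(S)=\infty$, there is an $S$-layered $\varphi$ with $\alpha_\varphi=1$ and $\rho(\varphi)=\infty$.*

**Proof.** (a) Let $n=1$ if $\dim H=2$ and $n=2$ otherwise. Identify $\mathbb R^n$ with a subspace of $H_0$, with orthogonal projection $P_0$. Given a $k$-cluster $E\subset S$ with $k$ large, take $q$ from Proposition 8 and put

$$\sigma(t)=2\|q\|_\infty\,\#\{s\in E:s<t\},\qquad\varphi(\eta,v)=\int_0^{(v,e)}\big(q(P_0\eta,t)+\sigma(t)\big)\,dt. \tag{18}$$

The integrand is nondecreasing in $t\notin E$ and $1$-Lipschitz in $\eta$. So $\varphi$ is $S$-layered with $\alpha_\varphi=1$.

If (5) holds, Proposition 5 gives a corrector of size $m+2$ for $q+\sigma$ over the convex hull of $E$. Adding $\int_0^y\sigma$ to its first component gives one for $q$. Hence $\rho(\varphi)+2\ge ck^{\beta_n}$. Theorem 2, after a translation, gives $\rho_H(S)\ge5/2$. This absorbs the additive constant and covers small $k$.

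(b) Let $U$ be an interval with $\kappa(S\cap U)=\infty$. Choose a cluster of arbitrarily high order in $S\cap U$, and cut $U$ at a point between its halves. Every cluster of positive order has a half lying on one side of the cut. So one side still has infinite depth, while the other contains a half of the chosen cluster.

Repeating this argument and passing to descendants, we find $k$-clusters $E_k\subset S$, for all large $k$, with disjoint convex hulls and $\operatorname{diam}E_k\le8^{-k}$.

Let $q_k,\sigma_k$ be associated with $E_k$ as above. Since $\sigma_k\le2\sqrt k\,4^{-k}$, we may use $q=\sum q_k$ and $\sigma=\sum\sigma_k$ in (18). The $q_k$ have disjoint supports, so (4) still holds with $\alpha_\varphi=1$. Over the convex hull of $E_k$ we have $q=q_k$, and $\sigma-\sigma_k$ is constant. The argument of (a) gives $\rho(\varphi)+2\ge ck^{\beta_n}$ for all large $k$. □

## 7. A Characterization Result

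We can now state the main theorem.

**Theorem 5.** *Let $\dim H\ge2$ and let $S\subset\mathbb R$ be nonempty and compact. The following statements are equivalent.*

(a) *Every $S$-layered $\varphi$ satisfies $\rho(\varphi)<\infty$.*

(b) *$\rho_H(S)<\infty$.*

(c) *$\kappa(S)<\infty$.*

(d) *$S$ is lacunary of finite order.*

*If they hold, then every inequality (2) with $j=0$, with $S$-layered $\varphi$ and with*

$$m_A>C(\kappa(S)+1)\,\alpha_\varphi$$

*has, for all $K$ and $f$, the same solutions as an inequality (1) with $g=0$ and with $\tilde A,\psi$ independent of $K$ and $f$.*

*If they fail, there are $S$-layered $\varphi$ with arbitrarily small $\alpha_\varphi$ such that, for any Lipschitz $A$, no fixed data $\tilde A,\psi,g$ make (1) and (2) equivalent for $K=H$ and all $f$.*

*Finally, if $\dim H\ge3$, then $c\sqrt k\le\rho_H(C_k)\le C\sqrt k$ for all $k\ge1$.*

**Proof.** Theorem 4(b) gives (a)⇒(c), Proposition 2 gives (c)⇒(d), and Theorem 3(a) gives (d)⇒(b). The implication (b)⇒(a) follows from the homogeneity of $\rho$.

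The assertions about (1) and (2) follow from Proposition 3, Theorems 3(a) and 4(b), and homogeneity. The last assertion combines Theorems 3(b) and 4(a). □

**Corollary 2.** *For a nonempty compact set $S\subset\mathbb R$, the following statements are equivalent.*

(a) *The equation $\operatorname{div}v=\omega$ has a Lipschitz solution $v:\mathbb R^2\to\mathbb R^2$ for every $\omega\in L^\infty(\mathbb R^2)$ which is independent of $y$ on $\mathbb R\times\Gamma$ for each gap $\Gamma$ of $S$.*

(b) *$S$ is lacunary of finite order.*

**Proof.** Assume (b). Proposition 7 gives a corrector $(a,B)$ for $q(x,y)=\int_0^x\omega(r,y)\,dr$. Then $\partial_xB_2-\partial_yB_1=\omega$, so $v=(B_2,-B_1)$ is a solution.

If (b) fails, take $q=\sum q_k$ from the proof of Theorem 4(b), with $n=1$, and put $\omega=\partial_xq$. A Lipschitz solution $v$ would make $(-v_2,v_1)-qe$ curl-free, hence the gradient of a locally Lipschitz function. This gives correctors of one fixed size for all the $q_k$ on their slabs, contrary to Proposition 8. □

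**Example 2.** Any set of $N$ thresholds has depth at most $\log_2N$. Hence $\rho_H(S)\le C\log(2N)$, whatever the positions of the thresholds and the dimension of $H$.

The set $\{0\}\cup\{2^{-n}:n\ge1\}$ is lacunary of finite order. The set $\{0\}\cup\{1/n:n\ge1\}$ is $N^{-2}$-dense in $[0,1/N]$ for every $N$, so it has infinite depth. No uncountable compact set is lacunary of finite order, even if it has Hausdorff dimension zero. Each set of the last two kinds therefore carries an irreducible law.

## 8. Conclusions

For convex terms with thresholds on parallel hyperplanes, we determined the compact threshold sets for which (2) can always be reduced to (1) once the operator is sufficiently strongly monotone. They are the lacunary sets of finite order (Theorem 5). We also found the exact constant for Coulomb's law (Theorem 2) and the exact order for the stages of the Cantor set in dimension at least three. Theorem 2 shows that the smallness condition alone is not enough: for $A=m\,\mathrm{Id}$ with $L<m<5L/2$, a uniquely solvable friction problem may be equivalent to no inequality (1) with $m_{\tilde A}\ge\alpha_g$.

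Several questions are not settled here. In the plane we have only $ck^{1/3}\le\rho_H(C_k)\le Ck^{1/2}$, and we do not claim that the general upper bound $C(\kappa+1)$ is optimal. It would also be interesting to find the corresponding criterion for thresholds on curved or intersecting hypersurfaces.
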